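# What Private Federated Learning Adds to Local Training: A Characterization and Exact Rates

Claude

*Autonomous unpublished manuscript*

***Abstract*— In private personalized federated learning without a trusted server, a client can always train alone on its own $n$ records. We determine what $U$ clients with the same data distribution can add. Call a prior on that distribution *hidden* if $n$ records barely change the prediction of the next one. For every bounded-loss task over a family with bounded likelihood ratios, the private minimax risk equals the worst risk of learning alone under a hidden prior, up to a polynomial change in $U$ and a polynomially small additive term. The lower bound holds for all families, all messages and any number of rounds. The upper bound is attained by a two-stage protocol in which each client speaks once. We also obtain exact rates. For linear classifiers on $d$-dimensional Gaussian inputs, the minimax excess error is of order $\min\{K^{-1/2},\,K^{-1/4}\sqrt{d\ln K/n}\}$, where $K=1+\ln U/\ln d$. Thus polynomially many private clients improve on local training by only a constant factor.**

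***Index Terms*— Federated learning, differential privacy, personalization, minimax risk, statistical queries.**

## I. Introduction

Personalized federated learning (PFL) trains a shared object on source clients, which a target client then adapts to its own data. When the server is not trusted, everything a source client uploads must satisfy differential privacy (DP) for each of its records.

Wei et al. [1] proposed a meta-learning algorithm for this setting, with a noisy inner update and a noisy outer update. Their convergence bounds suggest that privacy limits the useful model size and number of rounds. These are upper bounds for one algorithm, so they leave a basic question open: what can *any* private protocol give a client that it could not get alone?

Two kinds of answers are known. With one record per client, the model is local DP, which is characterized by statistical queries (SQ) [2], [3]. With many records per client, sharp rates are known for convex optimization and for particular estimation problems [4]–[6]. The SQ characterization fails with many records, because a single client can privately learn parities, which SQ algorithms cannot do efficiently [2]. Treating a whole dataset as one record loses a factor exponential in $n$. To our knowledge, no characterization with polynomial dependence on $n$ was known.

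Our main contributions are as follows.

- We characterize the minimax risk of every task over a family with bounded likelihood ratios (Theorem 2). The characterizing quantity involves one client and makes no reference to privacy or communication. It also characterizes agnostic classification for every class under a known input distribution (Corollary 2).
- We show that one two-stage protocol is universal. With polynomially more clients, it matches every interactive protocol that satisfies approximate or Rényi DP (Corollary 1).
- We show that classification error falls substantially below $n^{-1/2}$ only for classes that are close to a linear model of polynomial size (Theorem 3).
- We determine the minimax rate, up to constants, for linear classifiers and a class of two-layer networks on Gaussian inputs (Theorem 4).

The upper bounds concern identically distributed clients and are not computationally efficient. The lower bounds apply to every heterogeneous model that includes the identically distributed case.

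Section II gives the model, and Section III the protocol. Section IV states the characterization, and Section V the exact rates. Section VI reviews related works, and Section VII concludes. Table I lists the notation.

**TABLE I: Summary of Main Notation**

| Symbol | Meaning |
|---|---|
| $U$, $n$ | Number of source clients, and of records per client |
| $\epsilon,\delta$ | Privacy parameters |
| $\mathcal R(n,U)$ | Private minimax risk |
| $\Delta_t(\nu)$ | Adaptation gain of $t$ records under a prior $\nu$ |
| $H(t,\tau)$ | Worst stand-alone Bayes risk over hidden priors |
| $\kappa$ | Bound on likelihood ratios |
| $c,C$ | Positive constants that may change between lines |

## II. Preliminaries

### A. Framework of PFL

A task consists of a family $\mathcal P$ of distributions on a record space $\mathcal Z$, a set $\mathcal A$ of decisions, and a loss $\ell:\mathcal P\times\mathcal A\to[-1,1]$. Each of $U$ source clients holds $n$ independent records from an unknown $P\in\mathcal P$.

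Clients have independent private coins. They communicate through the server for any finite number of rounds, with arbitrary messages. The transcript $\Pi$ contains all messages, the server's coins and the final decision. Record and message spaces are standard Borel.

Personalization is included by letting a decision be an adaptation rule, such as an initialization with a fine-tuning procedure. Then $\ell(P,a)$ is the expected excess risk of a target client that applies $a$ to its own records. No privacy constraint is placed on this adaptation.

### B. Differential Privacy

*Definition 1:* A protocol is $(\epsilon,\delta)$-DP if, for every event $E$ and all inputs that differ in one record of one client, the corresponding transcripts satisfy
$$\Pr[\Pi\in E]\le e^\epsilon\Pr[\Pi'\in E]+\delta .$$

We write $\epsilon$-DP when $\delta=0$. Rényi DP (RDP), used in [1], instead bounds the order-$\alpha$ Rényi divergence by $\epsilon$. An $\epsilon$-DP protocol is $(\alpha,\epsilon)$-RDP. An $(\alpha,\epsilon)$-RDP protocol is $(\epsilon+\frac{\ln(1/\delta)}{\alpha-1},\delta)$-DP for every $\delta\in(0,1)$ [7].

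The minimax risk $\mathcal R(n,U)$ is the infimum of $\sup_{P\in\mathcal P}\mathbb E\,\ell(P,a)$ over $(\epsilon,\delta)$-DP protocols.

### C. Hidden Priors

Draw $P$ from a prior $\nu$, and then draw $Z\sim P^t$. The predictions of a new record before and after seeing $Z$ are $\bar P=\mathbb E P$ and $\bar P_Z=\mathbb E[P\mid Z]$.

*Definition 2:* With TV denoting total variation distance, set
$$\Delta_t(\nu)=\mathbb E\,\mathrm{TV}(\bar P_Z,\bar P),\qquad B(\nu)=\inf_{a\in\mathcal A}\mathbb E_{P\sim\nu}\,\ell(P,a),$$
$$H(t,\tau)=\sup\{B(\nu):\ \nu\text{ is finitely supported on }\mathcal P,\ \Delta_t(\nu)\le\tau\}.$$

We call $\Delta_t$ the *adaptation gain*. It is nondecreasing in $t$ by Jensen's inequality. A prior is hidden when this gain is small.

When $\mathcal A$ consists of all adaptation rules, $B(\nu)$ is the Bayes risk of a target client working alone. So $H$ is the worst risk of local training over hidden priors.

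## III. A Universal Private Protocol

### A. Inner and Outer Updates

*Assumption 1:* The sets $\mathcal Z$ and $\mathcal A$ are finite. For some $\kappa>1$, we have $P(z)\le\kappa P'(z)$ for all $P,P'\in\mathcal P$ and $z\in\mathcal Z$.

No bound below depends on the sizes of $\mathcal Z$, $\mathcal A$ or $\mathcal P$. Fix $P_0\in\mathcal P$ and discard records of probability zero. Write $p=P/P_0$ for the density of $P$, and use the inner product of $L^2(P_0)$. The server's global model is a function $q\in[0,\kappa]^{\mathcal Z}$.

*Lemma 1:* Under Assumption 1, fix $q$, an integer $m\ge0$ and $\tau>0$. There exist a $(2\ln\kappa)$-DP mechanism $\mathcal M_q:\mathcal Z^m\to\{0,\kappa\}^{\mathcal Z}$ and a distribution $A_q$ on $\mathcal A$ such that, for every $P\in\mathcal P$,
$$\mathbb E_{a\sim A_q}\ell(P,a)\le H(m,\tau)+\frac1{2\tau^2}\,\mathbb E_{Z\sim P^m,\ v\sim\mathcal M_q(Z)}\langle p-q,\,v-q\rangle. \tag{1}$$

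*Proof:* See Appendix A. ■

Thus either the server already has a good decision, or one client can privately point from $q$ toward the truth. Set
$$m=\left\lfloor n\min\left\{1,\frac{e^\epsilon-1}{\kappa^2-1}\right\}\right\rfloor. \tag{2}$$

**Algorithm 1: Two-Stage Private Learning**

1. Set $q_1\equiv1$ and $\eta=U^{-1/2}$.
2. For $i=1,\dots,U$:
   - *Inner update:* Client $i$ samples $m$ of its records without replacement, applies $\mathcal M_{q_i}$, and uploads the result $v_i$.
   - *Outer update:* The server sets $q_{i+1}=(1-\eta)q_i+\eta v_i$.
3. Choose $i$ uniformly and output $a\sim A_{q_i}$.

### B. Privacy Analysis

*Theorem 1:* Algorithm 1 is $\epsilon$-DP.

*Proof:* An $\epsilon_0$-DP mechanism applied to $m$ of $n$ records, sampled without replacement, is $\ln(1+\frac mn(e^{\epsilon_0}-1))$-DP [8]. With $e^{\epsilon_0}=\kappa^2$ and (2), each upload is $\epsilon$-DP. A client's records are used in only one upload. ■

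## IV. Risk Analysis

### A. Challenges in Analyzing Arbitrary Protocols

A client's upload can carry many bits about its dataset, and the server can combine uploads adaptively. The next lemma handles both difficulties. It charges for privacy one record at a time and treats the same client's other records as free advice.

*Lemma 2:* Let $P\sim\nu$, for any prior $\nu$. Suppose that side records $S\sim P^{n_0}$ are available to all parties, and that the protocol is $(\epsilon,\delta)$-DP for every value of $S$. Let $\mathsf T_{S,Q}$ be the transcript law when all private records are drawn from $Q$. Then
$$\mathbb E_{P,S}\,\mathrm{TV}(\mathsf T_{S,P},\mathsf T_{S,\bar P})\le nU\left(\tfrac12e^\epsilon\sqrt{\Delta_{n+n_0}(\nu)}+\delta\right). \tag{3}$$

*Proof:* See Appendix B. ■

### B. General Setting

*Theorem 2:* For every task and every $\tau>0$,
$$\mathcal R(n,U)\ \ge\ H(n,\tau)-nU\big(e^\epsilon\sqrt\tau+2\delta\big). \tag{4}$$
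Under Assumption 1, with $m$ as in (2), Algorithm 1 gives
$$\mathcal R(n,U)\ \le\ H(m,\tau)+\frac{\kappa^2}{2\tau^2\sqrt U}. \tag{5}$$

*Proof:* See Appendix C. ■

When $\epsilon\ge2\ln\kappa$, we have $m=n$. Both bounds then involve the same function at the same sample size, with leading constant one.

*Corollary 1:* Let Assumption 1 hold and let $0<\xi\le1$. Suppose that some $(\epsilon',\delta)$-DP protocol with $U$ clients of $n$ records has worst-case risk at most $R$, where $\delta\le\xi/(4nU)$. Then Algorithm 1 attains risk at most $R+2\xi$ under $(2\ln\kappa)$-DP with
$$\left\lceil\kappa^4(2nUe^{\epsilon'})^8\,\xi^{-10}\right\rceil$$
clients of $n$ records. It does so under any smaller $\epsilon>0$ with $\lceil n(\kappa^2-1)/(e^\epsilon-1)\rceil$ records per client.

*Proof:* Take $\sqrt\tau=\xi/(2nUe^{\epsilon'})$. Then (4) gives $H(n,\tau)\le R+\xi$. Apply (5). ■

*Remark 1:* Under Assumption 1, repeated participation saves at most a polynomial number of clients. The same is true of relaxing pure DP to RDP, and of raising the budget from $2\ln\kappa$ to $O(\ln(nU))$.

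*Remark 2:* Some restriction on $\mathcal P$ is needed in (5). For the task of identifying a point mass, $H(1,\tau)\le\tau$. Yet group privacy shows that an $\epsilon$-DP protocol with error at most $1/2$ needs $nU\epsilon\ge\ln(|\mathcal Z|/2)$.

### C. Classification Setting

Let a record be $(x,y)$, where $x$ has a known law $\mu$ and $y\in\{\pm1\}$. The function $g(x)=\mathbb E[y\mid x]$ is arbitrary. From now on, inner products are in $L^2(\mu)$. A predictor $h$ with values in $[-1,1]$ has error
$$\mathrm{err}(h)=\tfrac12\big(1-\langle h,g\rangle\big).$$
This is half the hinge loss, and it is the misclassification probability when $h$ is binary.

The target client has $n$ records of its own. The loss is the expected error of its adapted predictor minus $\inf_{f\in\mathcal F}\mathrm{err}(f)$, where $\mathcal F$ is any class of predictors. The adapted predictor need not belong to $\mathcal F$.

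*Corollary 2:* For every finite input space, every $\mathcal F$ and all $\epsilon,\tau>0$, the lower bound (4) holds, and
$$\mathcal R(n,U)\le\coth(\epsilon/4)\left(H(n,\tau)+\frac{e^\epsilon}{2\tau^2\sqrt U}\right).$$

*Proof:* By linearity, we may use random binary predictors, so there are finitely many deterministic adaptation rules. Let all clients multiply each label by an independent sign of mean $\theta=\tanh(\epsilon/4)$. This replaces $g$ by $\theta g$ and multiplies all excess errors by $\theta$. The resulting subfamily satisfies Assumption 1 with $\kappa=e^{\epsilon/2}$. Apply (5) with $m=n$. ■

Hidden priors can be recognized by a second moment.

*Lemma 3:* Suppose that a prior on $g$ satisfies $\sup_{f\in\mathcal F}\langle f,g\rangle\ge\lambda$ almost surely. For independent draws $g,g'$, put $\chi=\mathbb E(1+\langle g,g'\rangle)^{2n+1}-1$. Then
$$\mathcal R(n,U)\ge\lambda/2-nU\big(2e^\epsilon\chi^{1/4}+\delta\big). \tag{6}$$
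The bound also holds for a source client that personalizes on its own training records.

*Proof:* See Appendix D. ■

Define the error of the best linear model with $M$ features by
$$w_M=\inf_{\dim V\le M}\ \sup_{f\in\mathcal F}\ \inf_{v\in V}\|f-v\|_{L^1(\mu)},$$
where $V$ ranges over subspaces of $L^1(\mu)$.

*Theorem 3:* For every $\mu$ and $\mathcal F$, every integer $M\ge2$ and $0<\epsilon\le1$,
$$\frac{w_M}2\min\left\{1,\sqrt{\frac{\ln M}{6n}}\right\}-nU\big(2e^\epsilon M^{-1/8}+\delta\big)\ \le\ \mathcal R(n,U)\ \le\ w_M+\frac{7M}{(\epsilon^2U)^{1/4}}.$$

*Proof:* See Appendix E. ■

*Remark 3:* Let $\delta\le1/(n^2U)$ and $0<c\le1/2$. An excess error of $n^{-1/2-c}$ forces $w_M=O(n^{-c})$ for some $M$ polynomial in $nU$. A polynomial improvement on $n^{-1/2}$ is therefore possible only if the class is close to a linear model of polynomial size.

## V. Exact Rates for Gaussian Inputs

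Let $\mu=\mathcal N(0,I_d)$. Define the activations $\sigma_0(u)=\mathrm{sign}(u)$, with $\sigma_0(0)=-1$, and $\sigma_1(u)=\max\{-1,\min\{u,1\}\}$. For $b\in\{0,1\}$, let
$$\mathcal F_b=\mathrm{conv}\{x\mapsto\sigma_b(w\cdot x):\|w\|=1\}.$$
These are two-layer networks of any width. Since the error is affine in the predictor, competing with $\mathcal F_0$ is the same as competing with the best linear classifier through the origin.

*Theorem 4:* Fix $\epsilon>0$ and let $d$ be sufficiently large. Suppose that $U\ge\max\{n,d\}$, that $0\le\delta\le U^{-4}$, and that
$$K:=1+\frac{\ln U}{\ln d}\le\sqrt d .$$
Then the minimax excess error for $\mathcal F_b$ satisfies
$$\mathcal R(n,U)\asymp K^{-(1+b)/2}\min\left\{1,\sqrt{\frac{d\sqrt K\,\ln K}{n}}\right\}, \tag{7}$$
with constants depending only on $\epsilon$. A two-round $\epsilon$-DP protocol attains this rate. The same rate holds under $(\alpha,\epsilon)$-RDP, with constants depending also on $\alpha$.

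*Proof:* See Appendices F and G. ■

*Remark 4 (number of clients):* Take $b=0$ and $n\ge d\sqrt K\ln K$. Local training has error of order $\sqrt{d/n}$, and pooling all records gives $\sqrt{d/(nU)}$. By (7), the private federation is worth only about $\sqrt K/\ln K$ clients' data.

*Remark 5 (model size and rounds):* If $U$ is polynomial in $d$, then (7) is of order $\min\{1,\sqrt{d/n}\}$. The model size that the federation can support is then set by one client's sample size. Rounds beyond the second improve only constants.

## VI. Related Works

### A. Private Federated Learning

The work in [1] analyzed private meta-learning under convex and non-convex losses. Its authors asked how privacy, model size and rounds interact, which motivates our question. Liu et al. [9] observed that local training is a strong baseline under record-level privacy.

The works in [4]–[6] obtained rates for convex optimization, nonparametric regression and parametric estimation. Those rates improve polynomially with $U$. Lower bounds for private selection are known under local DP [10] and noisy aggregation [11]. In both models a query examines one record at a time, whereas our clients process their records jointly.

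### B. Statistical Queries and Proof Techniques

For $n=1$, general characterizations follow from [2], [3]; see also [12]. Feldman and Ghazi [13] simulated $n$-wise queries by ordinary ones under bounded likelihood ratios, at a cost exponential in $n$.

Combining a minimax step with an online update follows [3] and [14]. The privacy of posterior sampling is known [15], and our outer update has the form of Reptile [16]. Transcript factorization is standard in distributed lower bounds [17], and record-by-record hybrids appear in [18]. Our contribution is that one quantity, $\Delta_n$, controls both what any private transcript reveals and what a posterior sample can convey.

The first branch of (7), for linear classifiers, corresponds to polynomial regression [19] and the SQ lower bound of [20]. We borrow $L^1$ duality and moment matching from that literature. The second branch describes the joint value of local records and private collaborators, and is new to our knowledge.

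## VII. Conclusion

Under bounded likelihood ratios, polynomially many private clients can exploit the structure that one client can weakly detect, and no more. For Gaussian linear classification, this amounts to a gain that is only polylogarithmic in the number of clients. It remains open to characterize heterogeneous clients and unrestricted families, and to close the polynomial gap in Theorem 2.

## Appendix A: Proof of Lemma 1

Let $X$ be the set of pairs $(\mathcal M,A)$, where $\mathcal M$ is a $(2\ln\kappa)$-DP mechanism with the stated domain and range, and $A$ is a distribution on $\mathcal A$. This is a compact convex polytope. For a finitely supported prior $\nu$, define the payoff
$$\mathbb E_{P\sim\nu}\left[\mathbb E_{a\sim A}\ell(P,a)-\frac1{2\tau^2}\mathbb E_{Z\sim P^m,\ v\sim\mathcal M(Z)}\langle p-q,v-q\rangle\right].$$
It is affine in each argument and continuous on $X$. The minimax theorem [21] therefore gives $\min_X\sup_\nu=\sup_\nu\min_X$. It suffices to achieve payoff at most $H(m,\tau)$ for each fixed $\nu$.

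Let $A$ select a decision attaining $B(\nu)$. Let $\mathcal M$ draw $P'$ from the posterior given $Z$, and then round $p'$ without bias to $v\in\{0,\kappa\}^{\mathcal Z}$.

To check privacy, let $W$ be the records common to two adjacent inputs, whose remaining records are $z$ and $z'$. The ratio of the two posterior probabilities of $P'$ is
$$\frac{P'(z)}{\bar P_W(z)}\cdot\frac{\bar P_W(z')}{P'(z')}\le\kappa^2 .$$
Rounding is post-processing, so $(\mathcal M,A)\in X$.

Given $Z$, the functions $p$ and $v$ are independent, and both have mean $\bar p_Z$. Since $\mathbb E\bar p_Z=\bar p$,
$$\mathbb E\langle p-q,v-q\rangle=\mathbb E\|\bar p_Z-q\|_2^2\ge\mathbb E\|\bar p_Z-\bar p\|_2^2\ge4\Delta_m(\nu)^2 .$$
The payoff is thus at most $B(\nu)-2\Delta_m(\nu)^2/\tau^2$. If $\Delta_m(\nu)\le\tau$, this is at most $H(m,\tau)$ by definition. Otherwise it is at most $-1\le H(m,\tau)$. □

## Appendix B: Proof of Lemma 2

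Put $Q=\bar P$.

*Step 1: One client at a time.* Fix $P$ and $S$. Say that a client is in state 0 if its data have law $Q^n$, and in state 1 if they have law $P^n$.

Given any partial transcript, the data and coins of different clients remain independent. Hence the conditional law of the next client message depends only on that transcript and on the sender's state. Dominate this law by the average of its two versions. For states $s_1,\dots,s_U$, the transcript then has density $\prod_i a_i^{(s_i)}$ with respect to one common measure.

For nonnegative numbers,
$$\Big(\prod_ia_i^{(0)}-\prod_ia_i^{(1)}\Big)_+\le\sum_i\big(a_i^{(0)}-a_i^{(1)}\big)_+\prod_{j\ne i}a_j^{(0)} .$$
Integrating bounds $\mathrm{TV}(\mathsf T_{S,P},\mathsf T_{S,Q})$ by a sum of $U$ distances. In the $i$-th distance only client $i$ changes state, and all other clients stay in state 0.

*Step 2: One record at a time.* Switch the records of client $i$ from $Q$ to $P$ in order. At switch $t$, condition on $W$, which consists of $S$ and that client's first $t-1$ records.

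Let $T_W(z)$ be the transcript law when record $t$ equals $z$ and all remaining records are drawn from $Q$. This kernel does not depend on $P$. Put $R_W=\mathbb E_{z\sim Q}T_W(z)$. Privacy gives $T_W(z)(E)\le e^\epsilon R_W(E)+\delta$ for every $E$. Taking the minimum of the measures $T_W(z)$ and $e^\epsilon R_W$, we can write
$$T_W(z)(d\pi)=e^\epsilon\varphi_{W,\pi}(z)\,R_W(d\pi)+N_{W,z}(d\pi).$$
Here $0\le\varphi\le1$, and $N_{W,z}$ is a nonnegative measure of mass at most $\delta$. The switch therefore costs at most
$$\tfrac12e^\epsilon\,\mathbb E_{\pi\sim R_W}|P\varphi_{W,\pi}-Q\varphi_{W,\pi}|+\delta \tag{8}$$
in total variation, where $P\varphi$ denotes the mean of $\varphi$ under $P$.

*Step 3: Squaring.* Now average over $P\sim\nu$, $W\sim P^{n_0+t-1}$ and $\pi\sim R_W$. Draw two further independent records $z,z'\sim P$. Given $W$, the variable $\pi$ is independent of $(P,z,z')$. So the conditional law of $z'$ given $(W,z,\pi)$ is $\bar P_{(W,z)}$. Consequently,
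$$\begin{aligned}\mathbb E(P\varphi-Q\varphi)^2&=\mathbb E\big[(\varphi(z)-Q\varphi)(\varphi(z')-Q\varphi)\big]\\&=\mathbb E\big[(\varphi(z)-Q\varphi)(\bar P_{(W,z)}\varphi-\bar P\varphi)\big]\\&\le\Delta_{n_0+t}(\nu)\le\Delta_{n_0+n}(\nu).\end{aligned}$$
Apply Cauchy–Schwarz in (8) and sum over the $nU$ switches. □

## Appendix C: Proof of Theorem 2

For (4), take a prior with $\Delta_n(\nu)\le\tau$. If all private records are drawn from $\bar P$, the decision is independent of $P$, so its average loss is at least $B(\nu)$. The loss has range of length 2. Restoring the true records therefore changes its average by at most twice the bound (3), with $n_0=0$. Taking the supremum over $\nu$ proves (4).

For (5), the outer update satisfies
$$\|p-q_{i+1}\|_2^2=\|p-q_i\|_2^2-2\eta\langle p-q_i,v_i-q_i\rangle+\eta^2\|v_i-q_i\|_2^2 .$$
The functions $p,q_i,v_i$ take values in $[0,\kappa]$. Summing over $i$ gives
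$$\frac1U\sum_{i=1}^U\langle p-q_i,v_i-q_i\rangle\le\frac{\kappa^2}{2\eta U}+\frac{\eta\kappa^2}2=\frac{\kappa^2}{\sqrt U}.$$
The records of client $i$ are independent of $q_i$. Apply (1) conditionally on $q_i$ and average over $i$. □

## Appendix D: Proof of Lemma 3

The claim is trivial for $\chi>1$, so assume $\chi\le1$. Let $Q$ be the record law for $g=0$. The law for a general $g$ has density $1+yg(x)$ with respect to $Q$.

Let $D_t$ be the joint law of $t$ records, averaged over the prior. Expanding the square shows that $\chi^2(D_{2n+1}\|Q^{2n+1})=\chi$. Hence $\mathrm{TV}(D_t,Q^t)\le\sqrt\chi/2$ for all $t\le2n+1$. By the triangle inequality,
$$\Delta_{2n}=\mathrm{TV}(D_{2n+1},D_{2n}\otimes D_1)\le2\sqrt\chi .$$

Let $S$ be the $n$ records of the personalizing client. If it is a source client, regard $S$ as side records and apply Lemma 2 to the other clients. Its coins are conditionally independent of their data given $(S,\Pi)$. In either case, its predictor $h$ is a randomized function of $(S,\Pi)$.

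Replace all private records outside $S$ by draws from $\bar P$. Then $h$ is a randomized function of $S$ alone. For a fresh record $(x,y)$, the quantity $yh(x)$ has mean zero when $(S,(x,y))\sim Q^{n+1}$. Therefore $\mathbb E\langle h,g\rangle\le\sqrt\chi$ in this experiment.

By Lemma 2 with $n_0=n$, restoring the true records changes the expected error by at most $nU(e^\epsilon\chi^{1/4}+\delta)$. The expected excess error is thus at least
$$\lambda/2-\sqrt\chi/2-nU(e^\epsilon\chi^{1/4}+\delta),$$
which implies (6). □

## Appendix E: Proof of Theorem 3

*Lower bound.* For a finite-dimensional subspace $V$, the Hahn–Banach theorem gives
$$\inf_{v\in V}\|f-v\|_1=\max\{\langle f,g\rangle:|g|\le1,\ g\perp V\}.$$
Fix $w<w_M$. Applying this identity successively yields orthogonal functions $g_1,\dots,g_M$ with $|g_j|\le1$ and $\sup_f\langle f,g_j\rangle\ge w$.

Take the uniform prior on the functions $\gamma g_j$, where $\gamma^2=\min\{1,\ln M/(6n)\}$. By orthogonality, $\chi\le e^{3n\gamma^2}/M\le M^{-1/2}$. Apply Lemma 3 and let $w\uparrow w_M$.

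*Upper bound.* Take $V$ of dimension at most $M$ with approximation error $w\le1$ arbitrarily close to $w_M$. Each $f$ has an approximant $v_f\in V$ with $\|f-v_f\|_1\le w$ and $\|v_f\|_1\le2$. By Auerbach's lemma, $V$ has a basis $(e_j)$ with $\|e_j\|_1=1$ in which every $v_f$ has coefficients of magnitude at most 2.

Let $R=(\epsilon^2U)^{1/4}$ and $G=\{x:\sum_j|e_j(x)|\le R\}$. Markov's inequality gives $\|f-v_f1_G\|_1\le w+M/R$.

Each client uses one record to release $(ye_j(x)1_G(x))_j$, with independent Laplace noise of scale $2R/\epsilon$. This is $\epsilon$-DP. Averaging estimates each coordinate's mean with expected error at most $3R/(\epsilon\sqrt U)$.

All correlations $\langle f,g\rangle$ are therefore estimated with expected uniform error at most
$$w+M/R+6MR/(\epsilon\sqrt U)=w+7M/R .$$
Maximizing the estimated correlation, to arbitrary precision, gives the same bound on the excess error. □

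## Appendix F: Lower Bound in Theorem 4

Norms and expectations of univariate functions refer to the standard Gaussian law, with density $\phi$. Gaussian hypercontractivity states that $\|s\|_4\le3^{k/2}\|s\|_2$ for polynomials $s$ of degree at most $k$ [22]. By Hölder's inequality, it implies $\|s\|_2\le3^k\|s\|_1$.

*Step 1: A hidden label pattern.* We show that for all large $k$ there is a function $\psi$, orthogonal to the polynomials of degree at most $k$, with
$$|\psi|\le1,\qquad\mathbb E\psi^2\le Ck^{-1/2},\qquad\mathbb E[\psi\sigma_b]\ge ck^{-(1+b)/2}. \tag{9}$$

Fix a real Schwartz function $\Theta$ with $\Theta(0)\neq0$ and Fourier support in $\{1\le|\xi|\le2\}$. Let $\Psi=\Theta^{(b+1)}$. All Lebesgue moments of $\Psi$ vanish, and $\int_0^\infty v^b\Psi(v)\,dv=\pm\Theta(0)$. Put $\omega=\sqrt{12k}$ and $\psi_0(u)=\Psi(\omega(u-b))$. Then $|\psi_0|\le C$ and $\mathbb E\psi_0^2\le C/\omega$.

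The activation $\sigma_b$ has a jump or a kink at $u=b$. Thus, uniformly in $v\in\mathbb R$,
$$(\sigma_b\phi)(b+v)=L(v)+c_b\,v^b1_{\{v>0\}}+O(|v|^{b+1}),$$
where $L$ is a polynomial of degree at most $b$ and $c_b\ne0$. It follows that $|\mathbb E[\psi_0\sigma_b]|\ge c\omega^{-1-b}$ for large $k$.

The $j$-th normalized Hermite coefficient of $e^{i\xi u}$ has squared modulus $e^{-\xi^2}\xi^{2j}/j!$. For $|\xi|\ge\omega$, the Chernoff bound shows that these sum over $j\le k$ to at most $e^{k-\xi^2/2}\le e^{-5k}$. By Fourier inversion, every polynomial $s$ of degree at most $k$ satisfies
$$|\mathbb E[\psi_0s]|\le Ce^{-5k/2}\|s\|_2\le Ce^{-k}\|s\|_1 .$$
By the Hahn–Banach theorem, some $\zeta$ with $|\zeta|\le Ce^{-k}$ has the same inner products as $\psi_0$ with these polynomials. A suitable constant multiple of $\psi_0-\zeta$ satisfies (9).

*Step 2: The second moment.* In both the DP and the RDP case, the protocol is $(\epsilon',U^{-4})$-DP with $e^{\epsilon'}\le U^A$ for a constant $A$. Put $k=2\lceil C_1K\rceil$, where $C_1$ is a large constant. Since $K\le\sqrt d$, we have $k\le d^{2/3}$ for large $d$.

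Draw $w$ uniformly from the unit sphere and set
$$g(x)=\gamma\psi(w\cdot x),\qquad\gamma^2=\min\{1,\ c_1d\sqrt k\,\ln k/n\}.$$
For a small constant $c_1$, (9) gives
$$\beta:=(2n+1)\gamma^2\,\mathbb E\psi^2\le\tfrac18(d-3)\ln k .$$

Let $t=w\cdot w'$ for independent draws. The Hermite expansion gives $\langle g,g'\rangle=\gamma^2\sum_{j>k}\psi_j^2t^j$, where $\psi_j$ are the coefficients of $\psi$. Hence
$$\chi\le\mathbb E\big[e^{\beta|t|^k}-1\big]\le\beta\,\big(\mathbb Et^{2k}\big)^{1/2}\big(\mathbb Ee^{2\beta|t|^k}\big)^{1/2}.$$

For the first expectation, $\mathbb Et^{2k}\le(2k-1)!!/d^k\le(k/d)^k$. For the second, the density of $t$ is at most $\frac12\sqrt d\,(1-t^2)^{(d-3)/2}$, and
$$-\ln(1-t^2)\ge|t|^k\sum_{j\le k/2}\frac1j\ge\tfrac12|t|^k\ln k .$$
Thus $\mathbb Ee^{2\beta|t|^k}\le\sqrt d$, and so $\chi\le d^{2-k/6}$.

Since $d^K=dU$, a sufficiently large $C_1$ ensures $\chi\le U^{-4(A+4)}$. Lemma 3 and $n\le U$ now give
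$$\mathcal R(n,U)\ge c\gamma k^{-(1+b)/2}-3U^{-2}.$$
The first term has the order in (7). It is at least $c/(K\sqrt n)\ge c/U$, so it dominates the second for large $d$. □

## Appendix G: Upper Bound in Theorem 4

The federation estimates a polynomial part of each correlation, and one client handles the remainder. Let $[u]_R$ denote $u$ clipped to $[-R,R]$. Put
$$k=\left\lfloor\frac{\ln U}{12\ln(d+1)}\right\rfloor,\qquad\rho=\frac{n}{d\sqrt K\,\ln K}.$$
Then $k+1\asymp K$, and the required rate is $K^{-(1+b)/2}\min\{1,\rho^{-1/2}\}$.

*Step 1: Polynomial approximation.* We construct a polynomial $s_k$ of degree at most $k$ such that $\|s_k\|_2\le C$ and $r=K^{b/2}(\sigma_b-s_k)$ satisfies
$$\mathbb E|r|^j\le CK^{-1/2}\qquad(j=1,2,4). \tag{10}$$

Fix an even real Schwartz kernel $\Lambda$ with integral one and Fourier support in $[-1,1]$. Let $\omega^2=(k+1)/(12e)$, and let $s$ be the convolution of $\sigma_b$ with $\omega\Lambda(\omega\,\cdot)$. This convolution preserves affine functions, so
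$$|\sigma_b(u)-s(u)|\le C\omega^{-b}\sum_{u_0}(1+\omega|u-u_0|)^{-2},$$
where $u_0$ ranges over the one or two breakpoints of $\sigma_b$.

Bernstein's inequality for band-limited functions gives $\|s^{(j)}\|_\infty\le\omega^j\|s\|_\infty\le C\omega^j$. The $j$-th normalized Hermite coefficient of $s$ equals $\mathbb Es^{(j)}/\sqrt{j!}$. Let $s_k$ be the Hermite truncation of $s$ at degree $k$. By hypercontractivity,
$$\|s-s_k\|_4\le C\sum_{j>k}(3e\omega^2/j)^{j/2}\le C2^{-k}.$$
The last two displays imply (10).

*Step 2: The first round.* Let $e_1,\dots,e_D$ be an orthonormal basis of the $d$-variate polynomials of degree at most $k$. Then $D\le(d+1)^k\le U^{1/12}$. Put $R=\sqrt n\,U^{1/4}$.

Each of the clients $2,\dots,U$ releases its empirical means of $y[e_j(x)]_R$, with independent Laplace noise of scale $2RD/(n\epsilon)$. This is $\epsilon$-DP. After averaging over clients, the mean squared error for each $\langle e_j,g\rangle$ is at most
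$$\frac1{R^2}+\frac2U\left(\frac1n+\frac{8R^2D^2}{n^2\epsilon^2}\right)\le\frac{CD^2}{n\sqrt U}.$$
By Cauchy–Schwarz, the server obtains estimates $\widehat c(w)$ with
$$\mathbb E\sup_{\|w\|=1}\big|\widehat c(w)-\mathbb E[y\,s_k(w\cdot x)]\big|\le CU^{-1/8}n^{-1/2}. \tag{11}$$
This is within the required rate, because $U\ge2^{K-1}$ and $\rho\le n$.

If $\rho\le1$, the server maximizes $\widehat c$ and outputs $\sigma_b(w\cdot x)$. Then (10) with $j=1$ completes the proof. Assume from now on that $\rho>1$.

*Step 3: The second round.* Choose $M=2^J\in[\rho^{1/4},2\rho^{1/4})$. Let $\mathcal W$ be a $1/(K\rho)$-net of the sphere with $|\mathcal W|\le(3K\rho)^d$. Client 1 selects $w\in\mathcal W$ by the exponential mechanism with score
$$\widehat c(w)+\frac{K^{-b/2}}n\sum_{t=1}^ny_t\,[r(w\cdot x_t)]_M .$$
The output is $\sigma_b(w\cdot x)$.

For a score of sensitivity $\Gamma$, this mechanism is $\epsilon$-DP and loses at most $2\Gamma(1+\ln|\mathcal W|)/\epsilon$ in expected score [23]. Here $\Gamma=2MK^{-b/2}/n$. We obtain three error bounds:

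- Selection costs at most $CK^{-(1+b)/2}\rho^{-3/4}(1+\ln\rho)$.
- Clipping costs at most $K^{-b/2}\,\mathbb Er^4/M^3\le CK^{-(1+b)/2}\rho^{-3/4}$.
- The net costs at most $C/(K\rho)$, since $\mathbb E|\sigma_b(w\cdot x)-\sigma_b(w'\cdot x)|\le C\|w-w'\|$.

All three are within the required rate. It remains to bound the sampling error of the score uniformly over $\mathcal W$.

*Step 4: Uniform sampling error.* We use the following maximal inequality [24, Corollary 5.1]. Suppose that a class of functions bounded by one has $L^2$ covering numbers at most $(A/u)^V$ at every radius $u\le1$, under every finitely supported probability measure. Let $A\ge e$ and $V\ge1$, and suppose that all second moments are at most $v\le1$. Then the expected largest deviation of an empirical mean of $n$ samples is at most
$$C\left(\sqrt{\frac{Vv\ln(A/v)}n}+\frac{V\ln(A/v)}n\right). \tag{12}$$

Define $r_0=[r]_1$ and $r_j=2^{1-j}([r]_{2^j}-[r]_{2^{j-1}})$ for $1\le j\le J$, so that
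$$[r]_M=r_0+\sum_{j=1}^J2^{j-1}r_j .$$
Each $r_j$ is bounded by one, and (10) gives $\mathbb Er_j^2\le CK^{-1/2}16^{-j}$. The function $r$ has at most three polynomial pieces, each of degree at most $k+1$. Hence each $r_j$ is left-continuous and has total variation at most $CK$. Moreover,
$$|r_j(w\cdot x)-r_j(w'\cdot x)|^2\le2\int\big|1_{\{w\cdot x>u\}}-1_{\{w'\cdot x>u\}}\big|\,|dr_j|(u).$$

The sets $\{(x,u):w\cdot x>u\}$ have VC dimension at most $d+1$. Under any probability measure, they therefore have $L^1$ covering numbers at most $(C/\eta)^{Cd}$ at radius $\eta$ [25]. Apply this to the product of an input measure with the normalized measure $|dr_j|$. It shows that the functions $yr_j(w\cdot x)$ satisfy the hypothesis of (12) with $A=CK$ and $V=Cd$.

Summing (12) over the layers bounds the expected uniform deviation for $y[r(w\cdot x)]_M$ by
$$C\sum_{j=0}^J2^j\left(4^{-j}\sqrt{\frac{d(\ln K+j)}{n\sqrt K}}+\frac{d(\ln K+j)}n\right)\le CK^{-1/2}\left(\rho^{-1/2}+\rho^{-3/4}(1+\ln\rho)\right).$$
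This is at most $CK^{-1/2}\rho^{-1/2}$. Multiplying by $K^{-b/2}$, and adding (11) and the errors of Step 3, proves the upper bound. □
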